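# Equilibrium Selection in Interpersonal Appraisal Dynamics: An All-or-Nothing Law on Triad-Rich Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetry-influence-homophily (SIH) dynamics of Mei, Chen, Friedkin and Dörfler almost surely reach triad-wise structural balance. In this paper we study which balanced configuration they reach, for bilateral initial appraisals and uniformly chosen updates. Suppose that a connected network has $n$ nodes and that each edge lies in at least $d$ triads. We first consider independent initial appraisals with means bounded away from $\pm1$. Every product of final appraisals that is not forced by balance is then a fair sign up to an error $O(e^{-cd^2})$, regardless of $n$. In particular, two-faction balance has probability $2^{-\beta}+O(e^{-cd^2})$, where $\beta$ is the first mod-2 Betti number of the clique complex. Secondly, we consider arbitrary initial states, assuming that the edges are connected through triads, that they lie in comparably many triads, and that $d$ exceeds a large multiple of $\log n$. Up to $e^{-cd}$ in total variation, the law of the final state is then a mixture of the nearest equilibrium and the uniform law on all equilibria. If, moreover, all edges lie in asymptotically equally many triads, one flipped appraisal triggers the uniform outcome with an explicit limiting probability between $1/4$ and $1/2$.

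## 1 Introduction

**Motivation and problem description.** On a network that is not all-to-all, structural balance has a local and a global meaning. It is *triad-wise* if appraisals are symmetric and all triads are positive. It is *two-faction* if the individuals split into two camps, friendly inside and hostile across. Mei et al. [1] compare these notions and introduce the SIH dynamics, which almost surely stop at a triad-wise balanced state.

There are at least $2^{n-1}$ such states, and the convergence theorem does not say which one is selected. How likely is the outcome to have two factions when the topology does not force it? How much of the initial state survives? If one person in a balanced society changes one appraisal, does the damage stay local? We answer these questions for networks in which acquaintances have many mutual acquaintances.

**Literature review.** Structural balance goes back to Heider [2] and to Cartwright and Harary [3]; see [4] for a recent survey. In the deterministic all-to-all model analyzed by Marvel et al. [5], the final factions can be read off the initial matrix. For stochastic triad dynamics, rigorous work has concentrated on reachability and convergence times [6, 7, 8].

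The closest observations to ours are numerical. Antal et al. [9] simulate local triad dynamics on complete graphs. In the slow phase they find that the final faction sizes hardly depend on the initial state, and they attribute this to a long quasi-stationary period. The simulations in [1] show that the initial and final proportions of negative links are less correlated in denser networks.

Our starting tool is the duality of cancellative particle systems [10]. Our main theorem resembles the complete convergence theorems for annihilating systems on lattices [11, 12, 13]. From [11, 12] we borrow the idea that many possible local flips randomize a parity. As in [13], we compare local densities with a deterministic subsolution. Those works describe the active phase on an infinite lattice. We determine the absorbing state, in total variation, on finite graphs with no symmetry or expansion assumption. To our knowledge, no such result was available for stochastic triad dynamics, even on complete graphs.

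**Contributions.** Firstly, for independent nondegenerate initial appraisals, we bound all unforced correlations of the final state by $Ce^{-cd^2}$ (Theorem 3.3). No regularity is needed, and the order $d^2$ is optimal. This gives the probability of two-faction balance and the final proportion of negative links.

Secondly, on triad-connected networks with comparable triad counts and $d\ge C_0\log n$, we prove an all-or-nothing law for every initial state (Theorem 4.2). Up to a small error, the network either returns to the nearest equilibrium or selects one uniformly.

Thirdly, when the triad counts are also asymptotically equal, we compute the limiting probability of each outcome after a single flip (Theorem 4.4).

**Organization.** Section 2 fixes the notation. Sections 3 and 4 treat random and arbitrary initial appraisals respectively. Section 5 concludes. The proofs are in the Appendix.

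## 2 Notations and Definitions

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. Each *edge* $ij$ carries two *links*, $(i,j)$ and $(j,i)$. A *state* $x$ assigns an appraisal $x_a\in\{-1,1\}$ to every link $a$. States are thus the bilateral appraisal matrices of [1] with underlying graph $G$. The distance between two states is the number of links on which they differ.

Let $d_e$ be the number of triads containing the edge $e$, and assume $d=\min_e d_e\ge1$. Two distinct edges are *neighbors*, written $f\sim g$, if they lie in a common triad. An edge $g$ has $2d_g$ neighbors.

**Definition 2.1 (SIH dynamics [1]).** Fix $p_1,p_2,p_3>0$ with sum 1. At each step, choose a link $(i,j)$ and a common neighbor $k$ of $i$ and $j$. Replace $X_{ij}$ by $X_{ji}$ (symmetry), $X_{ik}X_{kj}$ (influence) or $X_{ik}X_{jk}$ (homophily), with probabilities $p_1,p_2,p_3$ respectively.

We take both random choices to be uniform, and write $q=p_2+p_3$.

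Let $\mathcal B$ be the set of *triad-wise balanced* states, that is, symmetric states with $x_{ij}x_{jk}x_{ki}=1$ on every triad. It is a group under entrywise multiplication. The *two-faction* states $x_{ij}=s_is_j$, with $s\in\{-1,1\}^V$, form a subgroup of order $2^{n-1}$. Define $\beta$ by
$$|\mathcal B|=2^{\,n-1+\beta}.$$
Equivalently, $\beta$ is the dimension over $\mathbb F_2$ of the cycle space modulo the span of the triads. Let $\mathcal U$ be the uniform law on $\mathcal B$.

**Lemma 2.2 (Convergence [1, Proposition 4.4 and Theorem 4.5]).** *The equilibria of the SIH dynamics are the states in $\mathcal B$. From any state, an equilibrium $X_\infty$ is almost surely reached in finite time.*

**Definition 2.3 (Free sets).** For $F\subseteq E$ and $z\in\mathcal B$, let $\chi_F(z)=\prod_{e\in F}z_e$. The set $F$ is *free* if $\chi_F$ is not identically 1 on $\mathcal B$.

The functions $\chi_F$ with $F$ free are exactly the nontrivial characters of $\mathcal B$. For a set $S$ of links, let $\chi_S(x)=\prod_{a\in S}x_a$, and let $\bar S$ be the set of edges carrying exactly one link of $S$. On $\mathcal B$ we have $\chi_S=\chi_{\bar S}$. Symmetric difference is denoted by $\oplus$.

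## 3 Equilibrium Selection from Random Initial Appraisals

### 3.1 The dual process

Every update is a *move* $(a,R)$ that replaces $x_a$ by $\chi_R(x)$. For $a=(i,j)$, the set $R$ is $\{(j,i)\}$, $\{(i,k),(k,j)\}$ or $\{(i,k),(j,k)\}$. We call the last two kinds *triad moves*. Give these moves independent Poisson clocks, with respective rates
$$\nu=p_1/q,\qquad p_2/(qd_{ij}),\qquad p_3/(qd_{ij}).$$
The triad moves of each link have total rate 1, and all its moves have total rate $1/q$. Observed at the rings, the resulting process $X_t$ is the SIH dynamics. So it has the same limit law.

**Definition 3.1 (Dual process).** The dual process $S_t$ is a set of links. When the clock of $(a,R)$ rings and $a\in S$, the move *fires* and $S$ becomes $S\oplus\{a\}\oplus R$. Other rings have no effect.

**Lemma 3.2 (Duality).**

(i) *$\mathbb E_x\chi_S(X_t)=\mathbb E_S\chi_{S_t}(x)$.*

(ii) *With common clocks, $(S\oplus S')_t=S_t\oplus S'_t$.*

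(iii) *If $\bar S_0$ is free, then $S_t\neq\emptyset$ for all $t$.*

### 3.2 Loss of memory

**Theorem 3.3 (Unforced products are almost fair).** *Suppose that the initial appraisals are independent, with $|\mathbb EX_a(0)|\le\theta<1$ for every link $a$. There are $c,C>0$, depending only on $\theta$ and $q$, such that for every free set $F$,*
$$|\mathbb E\chi_F(X_\infty)|\le Ce^{-cd^2}.$$

The order $d^2$ cannot be improved. On the complete graph with $d+2$ nodes and with $\mathbb EX_a(0)=\theta>0$, Lemma 3.2(i) gives $\mathbb E\chi_F(X_\infty)\ge\theta^{(d+1)(d+2)}$.

As in [1], the final *degree of conflicts* $c_\infty$ is the proportion of negative links in $X_\infty$.

**Corollary 3.4 (Factions and conflicts).** *Under the assumptions of Theorem 3.3,*
$$\big|\mathbb P(X_\infty\text{ is two-faction})-2^{-\beta}\big|\le Ce^{-cd^2},\qquad 
\mathbb E\big(c_\infty-\tfrac12\big)^2\le\frac1{4|E|}+Ce^{-cd^2}.$$

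Thus, for large $d$, about half of the final relations are hostile, whether hostility was initially rare or common. This agrees with the dependence on link density simulated in [1], although our constants say nothing about networks as small as those.

*Example.* Place $n>3r$ nodes on a circle, with $r\ge2$, and join nodes at most $r$ steps apart. An edge of length $l$ lies in $2r-l-1$ triads. The signs of the $n$ edges of length one determine a balanced state and can be chosen freely, so $\beta=1$. The probability of two-faction balance is therefore $1/2+O(e^{-cr^2})$, uniformly in $n$.

## 4 Equilibrium Selection from Arbitrary Initial Appraisals

### 4.1 The all-or-nothing law

For a deterministic initial state, all randomness must come from the updates, and it must spread through the network.

**Definition 4.1 (Cohesive networks).** The graph $G$ is *$K$-cohesive* if $d_e\le Kd$ for every edge $e$, and any two edges are joined by a chain of neighboring edges.

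Complete graphs are 1-cohesive, and the circular networks above are 2-cohesive. The definition allows narrow bottlenecks and a large diameter.

**Theorem 4.2 (All-or-nothing law).** *Given $K,p_1,p_2,p_3$, there are $c,C,C_0>0$ with the following property. Let $G$ be $K$-cohesive with $d\ge C_0\log n$. Let $x$ be any state, let $z\in\mathcal B$ be nearest to $x$, and let $h$ be their distance. Then there is $\alpha(x)\in[0,1]$ such that:*

(i) *$\big\|\mathbb P_x(X_\infty\in\cdot)-\alpha(x)\delta_z-(1-\alpha(x))\,\mathcal U\big\|_{\rm TV}\le e^{-cd}$;*

(ii) *$e^{-Ch}\le\alpha(x)\le e^{-ch}$ if $h<\lfloor d/8\rfloor$, and $\alpha(x)=0$ otherwise.*

So the damage from a disturbance is essentially never local. A large but fixed number of changed appraisals makes a complete reshuffle almost certain, however large the society is.

The theorem also bears on convergence to the all-friendly state, which [1] lists as a future direction. Along a sequence of these networks with $n\to\infty$, that event has probability bounded away from zero if and only if the initial *number* of negative links is bounded.

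The chain condition cannot be dropped, since two cliques sharing one node evolve independently.

**Proposition 4.3 (Individual equilibria).** *Let $G$ be $K$-cohesive with $d\ge C_0\log n$, and let the initial appraisals be as in Theorem 3.3. With $c$ and $C_0$ now also depending on $\theta$, every $z\in\mathcal B$ satisfies*
$$\big|\,2^{\,n-1+\beta}\,\mathbb P(X_\infty=z)-1\big|\le e^{-c|E|}.$$

### 4.2 The effect of a single appraisal

**Theorem 4.4 (Single flip).** *Consider a sequence of graphs satisfying the assumptions of Theorem 4.2, with $n\to\infty$ and $\max_ed_e/d\to1$. Let $x$ differ from some $z\in\mathcal B$ on exactly one link. Then*
$$\alpha(x)\longrightarrow\alpha_*=\frac{3}{2\big(1+q+\sqrt{1-q+q^2}\big)}\in\Big(\frac12,\frac34\Big).$$

A stronger symmetry mechanism protects the existing factions, but only up to a point. For every choice of the parameters, one flip reshuffles such a network with limiting probability above $1/4$.

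## 5 Conclusion

On the triad-rich networks studied here, the SIH dynamics reach balance while forgetting their initial state, unless that state is very close to an equilibrium. The chance of ending with two factions is then set by the topology alone. We do not know whether Theorem 4.2 needs comparable triad counts or logarithmic growth of $d$. Equilibrium selection for small $d$, and for the opinion-coupled SIOH dynamics of [1], also remains open.

## Appendix

The positive constants $c,C$ may change from line to line. We write $\mathcal L$ for the generator of the dual process.

### A Proof of Lemma 3.2

Apply a move $(a,R)$ to $x$. If $a\in S$, then $\chi_S(x)$ becomes $\chi_{S\oplus\{a\}\oplus R}(x)$, and otherwise it is unchanged. Iterating and reversing time in the Poisson clocks gives (i). Each move acts linearly over $\mathbb F_2$, which gives (ii).

A symmetry firing preserves $\bar S$, and a triad firing adds its triad to $\bar S$ modulo 2. Hence the restriction of $\chi_{S_t}$ to $\mathcal B$ never changes, which gives (iii). ∎

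### B Proof of Theorem 3.3 and Corollary 3.4

**Lemma B.1 (Growth of small sets).** *For $0<\gamma\le1/8$ there are $c,C$, depending only on $\gamma$ and $q$, such that:*

(i) *$\limsup_{t\to\infty}\mathbb E_Se^{-2\gamma|S_t|}\le Ce^{-cd^2}$ if $\bar S$ is free;*

(ii) *$\mathbb P_S(S_t=\emptyset)\le e^{-c|S|}+Cte^{-cd^2}$ for all $S$ and $t\ge1$.*

*Proof.* By enlarging $C$ we may assume that $d$ is large. Put $r=\lfloor d/300\rfloor$, $\ell=(r-1)^2/400$ and $\eta=q/100$. With degrees taken in the graph $(V,\bar S)$, define
$$\Phi(S)=\sum_{v\in V}\min(\deg v,r)-\tfrac12|\bar S|+\eta|S|.$$

Suppose $1\le|S|\le\ell$. Call a node *light* if its degree is at most $r-2$, and *heavy* otherwise. The number $H$ of heavy nodes satisfies $H\le2|\bar S|/(r-1)\le(r-1)/200$. Hence at most $H^2\le|\bar S|/100$ links join two heavy nodes. It follows that
$$\eta|S|\le\Phi(S)\le2|S|.\tag{1}$$

Any firing changes $\Phi$ by at most 8. Consider a triad firing of either link on an edge $ij$ with $j$ light. Call the third node $k$ *good* if $k$ is light, $jk\notin\bar S$, and either $ik\notin\bar S$ or $\deg i\ge r+2$. At most $H+2r\le d/100$ choices of $k$ are not good.

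For good $k$, the sum of the first two terms of $\Phi$ increases by at least $1/2$:

- If $ik\notin\bar S$, the term of $k$ increases by 2, no degree decreases, and $|\bar S|$ increases by at most 3.
- If $ik\in\bar S$ and $ij\in\bar S$, all truncated degrees are unchanged and $|\bar S|$ decreases by 1.
- If $ik\in\bar S$ and $ij\notin\bar S$, the term of $j$ increases by 2, the other truncated degrees are unchanged, and $|\bar S|$ increases by 1.

So $\Phi$ increases by at least $0.47$. The triad moves of a link of $S$ with a light end therefore contribute at most
$$0.99(e^{-0.47\gamma}-1)+0.01(e^{8\gamma}-1)\le-0.3\gamma$$
to $e^{\gamma\Phi}\mathcal Le^{-\gamma\Phi}$. Those of any other link contribute at most $e^{8\gamma}-1\le14\gamma$. Each symmetry move contributes at most $\nu(e^{2\gamma\eta}-1)\le0.03\gamma$. Altogether,
$$e^{\gamma\Phi}\mathcal Le^{-\gamma\Phi}\le\gamma|S|(-0.297+0.14+0.03)\le-\gamma/8.$$

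Let $\Psi=e^{-\gamma\Phi}\mathbf 1_{\{|S|\le\ell\}}$. A set with $|S|>\ell$ can jump into the support of $\Psi$ only if $|S|\le\ell+3$. It does so at rate at most $(\ell+3)/q$, and by (1) it lands where $\Psi\le e^{-\gamma\eta(\ell-3)}$. Thus, for all $S$,
$$\mathcal L\Psi\le-\tfrac\gamma8\Psi\,\mathbf 1_{\{S\ne\emptyset\}}+Ce^{-cd^2}.$$
Statement (i) follows from Lemma 3.2(iii), Gronwall's inequality and $e^{-2\gamma|S|}\le\Psi(S)+e^{-2\gamma\ell}$. Statement (ii) follows from $\Psi(\emptyset)=1$ and $\Psi(S)\le e^{-\gamma\eta|S|}$. ∎

*Proof of Theorem 3.3.* Choose $S$ with $\bar S=F$. Duality and independence give $|\mathbb E\chi_S(X_t)|\le\mathbb E_S\theta^{|S_t|}$. Let $t\to\infty$, and apply Lemma 2.2 and Lemma B.1(i) with $\gamma=(1-\theta)/8$. ∎

*Proof of Corollary 3.4.* The indicator of the two-faction subgroup is the average of the $2^\beta$ characters that are trivial on it. This gives the first bound.

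Any two distinct edges form a free set, because some node is incident to exactly one of them and can form a faction by itself. The second bound follows by squaring $c_\infty-\frac12=-\frac1{2|E|}\sum_e(X_\infty)_e$. ∎

### C Proof of Theorem 4.2 and Proposition 4.3

Here constants depend on $K,p_1,p_2,p_3$, and $C_0$ is chosen last. Thus $d$ is as large as we wish, and fixed powers of $n$ can be absorbed into $e^{-cd}$. We write $\zeta$ for a positive error of the form $e^{-cd}$.

The proof has two parts. We first show that a surviving dual process fills the whole network (Lemmas C.1–C.3). We then show that this randomizes any state whose triads give conflicting advice (Lemmas C.4–C.6).

For $\varphi:E\to\mathbb R$, define
$$(P\varphi)_g=\frac1{2d_g}\sum_{f\sim g}\varphi_f,\qquad \pi_g=\frac{d_g}d\in[1,K].$$
The matrix $P$ is stochastic and reversible with respect to $\pi$. For $L\subseteq E$, let
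$$\partial L=\sum_{g\in L}\pi_gP(g,L^c)=\frac1{2d}\,\#\{(g,f)\in L\times L^c: g\sim f\}.$$
Cohesiveness gives $\partial L\ge1/(2d)$ unless $L$ is $\emptyset$ or $E$.

Let $S(L)$ be the number of links of $S$ on edges of $L$. Define the local density $y(S)=P(\mathbf 1_{\bar S}/\pi)\in[0,1]^E$. Firings on other edges toggle a link on $g$ at rate
$$\lambda_g(S)=\sum_{f\sim g}S(\{f\})/d_f,\qquad 2\pi_gy_g(S)\le\lambda_g(S)\le4K.\tag{2}$$
The moves that read or write a given edge have total rate at most $C$.

Put $\kappa=e^{-1-8K}$. By Stirling's formula we can fix an integer $J\ge2$ with $\kappa e^{-5J/6}J^J/J!\ge16$. Set
$$T=1+2J/3,\qquad \varepsilon=e^{-T/4}/(8K).$$

**Lemma C.1 (Concentration).** *Suppose that toggling one link on an edge $g$ changes the function $W$ by at most $w_g\in[0,1]$. For all $L\subseteq E$, $t\le T$ and $|\gamma|\le c$,*
$$\log\mathbb E_Se^{\gamma(W(S_t)-\mathbb E_SW(S_t))}\le C\gamma^2\Big(\sum_{g\notin L}w_g+S(L)+\partial L\Big).$$
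*In particular, for each $\delta>0$ there is $c_\delta>0$ such that, whenever $\sum_gw_g\le b$,*
$$\mathbb P_S\big(|W(S_t)-\mathbb E_SW(S_t)|\ge\delta b\big)\le2e^{-c_\delta b}.\tag{3}$$

*Proof.* Let $Q(f,g)=\mathbf 1_{\{f=g\}}+\mathbf 1_{\{f\sim g\}}/d$. This symmetric matrix has row sums at most $1+2K$. By (2), the dual started from one link on $f$ has on average at most $e^{TQ}(f,g)$ links on $g$, at any time up to $T$.

Put $W_s(S')=\mathbb E_{S'}W(S_{t-s})$ and $\hat w=e^{TQ}w\le C$. By Lemma 3.2(ii), toggling a link on $f$ changes $W_s$ by at most $\hat w_f$. The martingale $M_s=W_s(S_s)-W_0(S)$ therefore has jumps bounded by $C$. Its predictable quadratic variation grows at rate at most $C\sum_fS_s(\{f\})(Q\hat w)_f$.

For $\varphi\ge0$ we have
$$\sum_{g\notin L}(Q\varphi)_g\le(1+2K)\sum_{g\notin L}\varphi_g+2\,\partial L\,\max\varphi.$$
By induction, $\sum_{g\notin L}(Q^jw)_g\le(1+2K)^j\big(\sum_{g\notin L}w_g+2j\,\partial L\big)$. So the rate above is at most $C(S_s(L)+b_0)$, where $b_0=\sum_{g\notin L}w_g+\partial L$.

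Consequently, $\exp\big(2\gamma M_s-C\gamma^2\int_0^s(S_{s'}(L)+b_0)\,ds'\big)$ is a supermartingale for $|\gamma|\le1$. By the Cauchy–Schwarz inequality,
$$(\mathbb Ee^{\gamma M_t})^2\le\mathbb E\exp\Big(C\gamma^2\int_0^t(S_s(L)+b_0)\,ds\Big).$$

The count $S_s(L)$ increases by at most 2 at a time, at rate at most $S_s(L)+4\partial L$. It is thus dominated by a process $N_s$ that starts at $S(L)+4\partial L$ and jumps by 2 at rate $N_s$. For $0\le\xi\le e^{-4T}/2$, the process $\exp(\xi e^{4(T-s)}N_s)$ is a supermartingale. Hence $\mathbb Ee^{\xi N_T}\le e^{C\xi N_0}$, and the first claim follows. Taking $L=\emptyset$ and applying Markov's inequality gives (3). ∎

**Lemma C.2 (Growth of the mean density).** *Let $\rho_g(t)=\mathbb P_S(g\in\bar S_t)$, $u=\min(y(S),\varepsilon)$ and $v=P^Ju$. Then:*

(i) *$\rho(1)\ge\kappa Pu$;*

(ii) *$\mathbb E_Sy(S_T)\ge16(v+Pv)-\zeta$;*

(iii) *$\rho_g(T)\ge c$ whenever $S$ has a link on $g$.*

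*Proof.* Membership of $g$ in $\bar S$ switches at rate $S(\{g\})+\lambda_g$. Therefore
$$\rho_g'\ge-\rho_g+\mathbb E\lambda_g-2\,\mathbb E[\lambda_g\mathbf 1_{\{g\in\bar S_t\}}].\tag{4}$$
Put $\sigma=\rho/\pi$, so that $\mathbb Ey(S_t)=P\sigma(t)$. By (2), $\sigma'\ge(2P-1-8K)\sigma$. Hence $\sigma(1)\ge\kappa e^{2P}\sigma(0)\ge\kappa(u+Pu)$, which proves (i).

Applying (3) to $W=d\lambda_g$ gives $\mathbb P(\lambda_g>\mathbb E\lambda_g+1/8)\le2e^{-cd}$ for $t\le T$. So (4) yields
$$\rho_g'\ge-\tfrac54\rho_g+(1-2\rho_g)\mathbb E\lambda_g-\zeta.$$
With $A=\frac32P-\frac54I$, it follows that $\sigma_g'\ge(A\sigma)_g-\zeta$ whenever $\rho_g\le1/8$.

On $[1,T]$, compare $\sigma$ with $\varphi(t)=\kappa e^{(t-1)A}u-2\zeta e^t$. We have $\varphi(1)<\sigma(1)$, $\varphi'<A\varphi-\zeta$ and $\varphi\le1/(8K)$. At a first time when $\sigma_g=\varphi_g$ for some $g$, we would have $\rho_g\le1/8$ and $\sigma\ge\varphi$. This gives $\sigma_g'>\varphi_g'$, a contradiction. Thus $\sigma(T)\ge\varphi(T)$.

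In the expansion of $e^{(T-1)A}$ in powers of $P$, all coefficients are positive. Those of $P^{J-1}$ and $P^J$ both equal $e^{-5J/6}J^J/J!$. This proves (ii).

For (iii), suppose first that $S$ has one link on $g$, and require that no move involving $g$ rings. If $S$ has two links on $g$, require that the only such ring is a triad move of one of them. Both events have probability at least $c$. ∎

Define the *deficit* of $S$ by
$$D(S)=\sum_g\pi_g\big(\varepsilon-\min(y_g(S),\varepsilon)\big).$$
Since $\sum_g\pi_gy_g(S)=|\bar S|$, we have $|S|\ge\varepsilon|E|-D(S)$.

**Lemma C.3 (Spreading).** *There is a constant $\gamma_0>0$ such that, for all $S$ and all integers $l\ge n^4$,*
$$\mathbb E_S\big[e^{\gamma_0D(S_{lT})};\,S_{lT}\ne\emptyset\big]\le Cd.$$
*Consequently, if $\bar S$ is free and $0<\gamma\le\gamma_0$, then*
$$\mathbb E_Se^{-\gamma|S_{lT}|}\le Cd\,e^{-\gamma\varepsilon|E|}.\tag{5}$$

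*Proof.* Fix $S\ne\emptyset$, take $v$ from Lemma C.2, and write $\bar y=\mathbb E_Sy(S_T)$. Note that $0\le v\le\varepsilon$ and, by reversibility, $D(S)=\sum_g\pi_g(\varepsilon-v_g)$. Define
$$L=\{g:\bar y_g\le\varepsilon/2\},\qquad m=\sum_{g\in L}\pi_g\bar y_g+\sum_{g\notin L}\pi_g(\varepsilon-v_g),$$
$$Y=\sum_{g\in L}\pi_gy_g(S_T),\qquad Z=\{g:|y_g(S_T)-\bar y_g|>\varepsilon/4\}.$$

*Step 1: decrease of the deficit.* For $g\in L\setminus Z$, we have $y_g(S_T)\le\varepsilon$.

For $g\notin L\cup Z$, we have $y_g(S_T)\ge\max(\varepsilon/4,\,16v_g-\zeta-\varepsilon/4)$. Treating $v_g\le\varepsilon/8$ and $v_g>\varepsilon/8$ separately gives
$$\min(y_g(S_T),\varepsilon)\ge v_g+(\varepsilon-v_g)/8.$$
Also, $\sum_{g\in L}\pi_gv_g\le\mathbb EY/16+\zeta$. Each edge of $Z$ causes an error of at most $K$, so
$$D(S)-D(S_T)\ge m/8+(Y-\mathbb EY)-K|Z|-\zeta.\tag{6}$$

*Step 2: fluctuations of $Y$.* We have $\varepsilon\mathbf 1_{L^c}\le v+(\varepsilon-v)\mathbf 1_{L^c}$. Apply $P$ and sum over $L$ with weights $\pi$. Lemma C.2(ii) and reversibility give $\varepsilon\,\partial L\le m+\zeta$.

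Reversibility also gives $Y=\sum_{f\in\bar S_T}P(f,L)$. By Lemma C.2(iii), $m\ge\mathbb EY\ge c\,(S(L)/2-\partial L)$. Hence
$$S(L)+\partial L\le C(m+\zeta).\tag{7}$$
Apply Lemma C.1 with $w_f=P(f,L)$, for which $\sum_{f\notin L}w_f\le\partial L$. For small $\gamma$,
$$\mathbb Ee^{-2\gamma(Y-\mathbb EY)}\le e^{C\gamma^2(m+\zeta)}.\tag{8}$$

*Step 3: the size of $Z$.* Split $Z$ into $Z^+$ and $Z^-$ by the sign of the deviation. Call a sequence $g_1,\dots,g_j$ *separated* if each $g_i$ has at most $\varepsilon d/4$ neighbors that are also neighbors of earlier terms.

Take a maximal separated sequence in $Z^+$, of length $j$. Its terms have at most $2Kdj$ neighbors in total. Every edge of $Z^+$ is a neighbor of more than $\varepsilon d/4$ of these, so double counting gives $|Z^+|\le16K^2dj/\varepsilon$. The same holds for $Z^-$. Thus $|Z|\le Cd\,j_*$, where $j_*$ is the greatest length of a separated sequence contained in $Z^+$ or in $Z^-$.

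Now fix a separated sequence of length $j$. Let $W$ be the sum of $\mathbf 1_{\{f\in\bar S_T\}}/\pi_f$ over the union of the neighborhoods of its terms. Suppose the sequence lies in $Z^+$ or in $Z^-$. Each neighborhood sum then deviates from its mean by more than $\varepsilon d/2$, all in the same direction. Removing the overlaps leaves $|W-\mathbb EW|\ge\varepsilon dj/4$.

By (3), this has probability at most $2e^{-cdj}$. There are at most $n^{2j}$ sequences, so $\mathbb P(j_*\ge j)\le e^{-cdj}$. For a small enough constant $\gamma$,
$$\mathbb Ee^{2\gamma K|Z|}\le1+\zeta.\tag{9}$$

*Step 4: iteration.* Combine (6), (8) and (9) by the Cauchy–Schwarz inequality. For a small constant $\gamma_0$,
$$\mathbb E_Se^{\gamma_0D(S_T)}\le\exp\big(\gamma_0D(S)-\gamma_0m/16+\zeta\big).$$
If $L=\emptyset$, then $m=D(S)$. If $L=E$, then $S(L)\ge1$. In all other cases $\partial L\ge1/(2d)$. By (7), we conclude that $m\ge c/d$ whenever $D(S)\ge1$.

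Therefore $\Psi=e^{\gamma_0D}\mathbf 1_{\{S\ne\emptyset\}}$ satisfies $\mathbb E_S\Psi(S_T)\le e^{-c/d}\Psi(S)+C$ for every $S$. Iterating, and using $D\le Kn^2$ and $d\le n$, proves the first claim. Inequality (5) follows from Lemma 3.2(iii) and $|S|\ge\varepsilon|E|-D(S)$. ∎

We now return to the appraisals. For a link $a=(i,j)$, let $\omega_a(x)\in[0,1/2]$ be the proportion of common neighbors $k$ for which $x_{ik}x_{kj}$ takes its less frequent sign. Let $\Omega(x)=\sum_a\omega_a(x)$. Note that $\Omega=0$ on $\mathcal B$.

**Lemma C.4 (Movement creates conflicting advice).** *If $x$ and $x'$ are at distance $h\le d/4$, then $\Omega(x)+\Omega(x')\ge h/(2K)$. In particular, distinct equilibria are more than $d/4$ apart.*

*Proof.* For $a=(i,j)$, let $n_a$ be the number of common neighbors $k$ with $x_{ik}x_{kj}\ne x'_{ik}x'_{kj}$. Then $n_a\le h\le d_{ij}/2$. Comparing each of the two vectors of products with its nearest constant vector gives
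$$d_{ij}\big(\omega_a(x)+\omega_a(x')\big)\ge\min(n_a,d_{ij}-n_a)=n_a.$$
Each changed link $(i,k)$ has at least $d-h$ common neighbors $j$ with $(k,j)$ unchanged. So $\sum_an_a\ge hd/2$. ∎

**Lemma C.5 (Cancellation).** *For all $x$ and $S$,*
$$|\mathbb E_S\chi_{S_1}(x)|\le\exp\Big(-c\sum_{a\in S}\omega_a(x)\Big).$$

*Proof.* For each $a=(i,j)$, fix $d_{ij}\omega_a(x)$ disjoint pairs $\{k,k'\}$ of common neighbors with $x_{ik}x_{kj}=-x_{ik'}x_{k'j}$. The *footprint* of such a pair consists of the edges $ik,kj,ik',k'j$.

Run the dual and maintain a list of disjoint footprints, initially empty. Suppose an influence move of $a$ fires through a paired node. Add the footprint of that pair, provided that neither it nor the edge of $a$ meets a listed footprint. Delete a footprint as soon as a clock of one of its eight links rings. Let $N_t$ be the length of the list.

On $\{N_1>0\}$, take the ring that created the oldest footprint listed at time 1, and replace its node $k$ by the partner $k'$. This alters the dual only on that footprint, whose clocks do not ring again. All other firings, and the history of the list, stay the same. The two clocks have equal rates, so the replacement is a measure-preserving involution. It reverses the sign of $\chi_{S_1}(x)$. Hence
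$$|\mathbb E_S\chi_{S_1}(x)|\le\mathbb P(N_1=0).$$

Let $U_t=\sum_{a\in S_t}\omega_a(x)$. A listed edge blocks the moves of its own two links. It also blocks at most one pair, of rate at most $2/d$, for each of at most $4Kd$ other links. So $N$ increases by one at rate at least $cU-CN$, and decreases by one at rate at most $CN$. Each link leaves $S_t$ at rate at most $C$, and at most three leave at once.

It follows that, for deterministic $s_t,b_t\in[0,1]$, the drift of $\exp(-s_tN_t-b_tU_t)$ divided by its value is at most
$$(Cs_t-s_t')N_t+(-cs_t+Cb_t-b_t')U_t.$$
This is nonpositive for $s_t=e^{-C(1-t)}$ and $b_t=b(1-t)$, with $b>0$ a small constant. Thus $\mathbb P(N_1=0)\le\mathbb Ee^{-N_1}\le e^{-bU_0}$. ∎

**Lemma C.6 (Uniform selection).** *For every state $x$ and every link $a$,*
$$|\mathbb E_x(X_\infty)_a|\le e^{-c\Omega(x)}+\zeta.\tag{10}$$
*If $\Omega(x)\ge d/(40K)$, then $\|\mathbb P_x(X_\infty\in\cdot)-\mathcal U\|_{\rm TV}\le\zeta$.*

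*Proof. Step 1: correlations.* Suppose $D(S)\le\varepsilon d$. The entries of $P$ are at most $1/(2d)$, so $Pu\ge\varepsilon/2$ everywhere. Lemma C.2(i) gives $\rho_g(1)\ge c$ for all $g$.

During the next unit of time, a lone link on $g$ stays in place with probability at least $c$. It is also reversed by symmetry with probability at least $c$. So every link belongs to $S_2$ with probability at least $c$.

Apply Lemma C.1 with $L=\emptyset$ to $W(S')=\sum_{a\in S'}\omega_a(x)$. For a small constant $\gamma$, it gives $\mathbb E_Se^{-\gamma W(S_2)}\le e^{-c\Omega(x)}$. Lemma C.5 and the Markov property then give $|\mathbb E_S\chi_{S_3}(x)|\le e^{-c\Omega(x)}$.

For general $S$ and $l\ge n^4$, Lemma C.3 gives $\mathbb P_S(S_{lT}\neq\emptyset,\ D(S_{lT})>\varepsilon d)\le\zeta$. By duality,
$$|\mathbb E_x\chi_S(X_{lT+3})|\le\mathbb P_S(S_{lT}=\emptyset)+e^{-c\Omega(x)}+\zeta.\tag{11}$$
A single edge is free. Taking $S=\{a\}$ and $l\to\infty$ proves (10).

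*Step 2: every link receives conflicting advice.* Assume $\Omega(x)\ge d/(40K)$, and let $t=n^4T+3$. By (11) and Lemma B.1(ii), there is a constant $\vartheta<1$ such that
$$|\mathbb E_x\chi_S(X_t)|\le\vartheta^{|S|}+\zeta\quad\text{for all }S.$$
Fix $a=(i,j)$, and let $\xi_k=X_{ik}X_{kj}$ at time $t$, for the common neighbors $k$. Put $\delta=(1-\vartheta)/4$. Expanding the product shows that, for a small constant $s\in(0,\delta]$ and either sign,
$$\mathbb E\prod_k(1\pm s\xi_k)\le(1+s\vartheta)^{d_{ij}}+(1+s)^{d_{ij}}\zeta\le2e^{s\vartheta d_{ij}}.$$

If $\omega_a(X_t)<\delta$, one of the two products is at least $\exp\big((s(1-2\delta)-s^2)d_{ij}\big)\ge e^{s(\vartheta+\delta)d_{ij}}$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ we have $\omega_a(X_t)\ge\delta$ for all links $a$.

*Step 3: Fourier inversion.* Restart from a state $x'$ with all $\omega_a(x')\ge\delta$. If $\bar S$ is free, duality, Lemma C.5 and (5) give
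$$|\mathbb E_{x'}\chi_S(X_{lT+1})|\le\mathbb E_Se^{-c\delta|S_{lT}|}\le e^{-c|E|}.$$
Here we used $|E|\ge d^2/2$. Letting $l\to\infty$ gives the same bound for every nontrivial character of $X_\infty$.

We count the characters by a sampling argument familiar from locally decodable codes [14]. Select each node independently with probability $(\log d)/d$. A balanced state is determined by the edges that have a selected end or have no selected common neighbor. The expected number of such edges is at most $|E|(2\log d+1)/d$. Therefore
$$\log_2|\mathcal B|\le|E|(2\log d+1)/d.\tag{12}$$
Fourier inversion now gives, for all $z\in\mathcal B$ and large $d$,
$$\big|\,|\mathcal B|\,\mathbb P_{x'}(X_\infty=z)-1\big|\le|\mathcal B|e^{-c|E|}\le e^{-c|E|/2}.$$
Together with Step 2, this proves the lemma. ∎

*Proof of Theorem 4.2.* Put $h_*=\lfloor d/8\rfloor\ge d/10$. Let $\tau$ be the first time at which $X_t$ is at distance $h_*$ from $x$, and define
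$$\alpha(x)=\mathbb P_x(\tau=\infty).$$
If $h\ge h_*$, then $\alpha(x)=0$. On $\{\tau=\infty\}$, both $X_\infty$ and $z$ are within distance $h_*$ of $x$. So $X_\infty=z$ by Lemma C.4.

Suppose $\Omega(x)<d/(40K)$. On $\{\tau<\infty\}$, Lemma C.4 gives $\Omega(X_\tau)\ge d/(40K)$. Statement (i) follows from Lemma C.6 and the strong Markov property.

Suppose instead $\Omega(x)\ge d/(40K)$. The law of $X_\infty$ is then within $\zeta$ of $\mathcal U$. Hence $\alpha(x)\le\zeta+2^{1-n}$, and (i) follows again because $n>d$.

It remains to prove (ii) for $1\le h<h_*$, the case $h=0$ being trivial. By (i), (10) and $\Omega(x)\ge h/(2K)$, we have $\alpha(x)\le e^{-ch}+\zeta$. Since $1\le h\le d$ and $d$ is large, decreasing $c$ absorbs $\zeta$.

For the lower bound, call a link *wrong* if its appraisal differs from that in $z$. When $j\le h$ links are wrong, each is corrected at rate at least $1-j/d\ge1/2$. New wrong links appear at rate at most $Cj$. With probability at least $e^{-Ch}$, the first $h$ changes are therefore all corrections, and then $\tau=\infty$. ∎

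*Proof of Proposition 4.3.* If $\bar S$ is free and $l\ge n^4$, duality and (5) give $|\mathbb E\chi_S(X_{lT})|\le\mathbb E_S\theta^{|S_{lT}|}\le e^{-c|E|}$. Let $l\to\infty$, and apply (12) and Fourier inversion. ∎

### D Proof of Theorem 4.4

Say that an edge has type 1 or 2 if it carries one or two wrong links. Fix $M$, and consider the dynamics while fewer than $M$ links are wrong.

For each common neighbor $k$, a wrong link $(i,j)$ is read by four triad moves. These are influence moves of $(i,k)$ and $(k,j)$, and homophily moves of $(i,k)$ and $(k,i)$. Summed over $k$, their rate is $2+o(1)$. Except for $O(M)$ values of $k$, each creates a new edge of type 1.

A triad move of a link on an edge of type 1 or 2 writes the correct value with probability $1-O(M/d)$. On an edge of type 1, one symmetry move removes the error and the other doubles it. The transition rates of the two edge counts thus converge to those of the following branching process:

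- An individual of type 1 dies at rate $1+\nu$, becomes type 2 at rate $\nu$, and produces a child of type 1 at rate 2.
- An individual of type 2 becomes type 1 at rate 2, and produces a child of type 1 at rate 4.

Let $e_M$ be the probability that this process, started from one individual of type 1, dies out before the sum of its types reaches $M$. The stopped process has finitely many states. So the probability that the SIH dynamics reach $z$ before having $M$ wrong links converges to $e_M$. On this event $\tau=\infty$, once $d$ is large.

From a state with $M$ wrong links, Theorem 4.2 bounds the probability of ending at $z$ by $e^{-cM}+o(1)$. Hence
$$e_M-o(1)\le\alpha(x)\le e_M+e^{-cM}+o(1).$$
Letting $M\to\infty$ shows that $\alpha(x)$ converges to the extinction probability $\alpha_1$ from type 1.

The extinction probabilities $(\alpha_1,\alpha_2)$ from the two types form the minimal solution in $[0,1]^2$ of
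$$(1+\nu)(1-\alpha_1)+\nu(\alpha_2-\alpha_1)+2\alpha_1(\alpha_1-1)=0,$$
$$2(\alpha_1-\alpha_2)+4\alpha_2(\alpha_1-1)=0.$$
The second equation gives $\alpha_2=\alpha_1/(3-2\alpha_1)$. With $\nu=(1-q)/q$, the first becomes
$$(1-\alpha_1)\big(4q\alpha_1^2-4(1+q)\alpha_1+3\big)=0.$$
The quadratic equals $1-q>0$ at $1/2$ and $-3q/4<0$ at $3/4$. Its smaller root is $\alpha_*$, so $\alpha_1=\alpha_*\in(1/2,3/4)$. ∎

## References

[1] W. Mei, G. Chen, N. E. Friedkin, F. Dörfler. Structural balance and interpersonal appraisals dynamics: beyond all-to-all and two-faction networks. arXiv:2012.10151, 2020.

[2] F. Heider. Attitudes and cognitive organization. *J. Psychology* 21, 1946.

[3] D. Cartwright, F. Harary. Structural balance: a generalization of Heider's theory. *Psychological Review* 63, 1956.

[4] G. Vaccario, P. J. Górski, G. Andres, M. S. Mariani, J. A. Hołyst. Structural balance in complex networks: from measurement to dynamics, emergence and implications. arXiv:2611.21963, 2026.

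[5] S. A. Marvel, J. Kleinberg, R. D. Kleinberg, S. H. Strogatz. Continuous-time model of structural balance. *PNAS* 108, 2011.

[6] G. Istrate. On the dynamics of social balance on general networks (with an application to XOR-SAT). arXiv:0811.0381, 2008.

[7] G. Istrate, C. Bonchiş, M. Marin. Interactive particle systems on hypergraphs, drift analysis and the WalkSAT algorithm. arXiv:1909.12353, 2019.

[8] K. Chatterjee, J. Svoboda, Đ. Žikelić, A. Pavlogiannis, J. Tkadlec. Social balance on networks: local minima and best-edge dynamics. *Phys. Rev. E* 106, 034321, 2022.

[9] T. Antal, P. L. Krapivsky, S. Redner. Dynamics of social balance on networks. *Phys. Rev. E* 72, 036121, 2005.

[10] D. Griffeath. *Additive and Cancellative Interacting Particle Systems*. Lecture Notes in Mathematics 724, Springer, 1979.

[11] M. Bramson, W.-D. Ding, R. Durrett. Annihilating branching processes. *Stochastic Process. Appl.* 37, 1991.

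[12] J. T. Cox, E. A. Perkins. A complete convergence theorem for voter model perturbations. *Ann. Appl. Probab.* 24, 2014.

[13] M. Birkner, A. Callegaro, J. Černý, N. Gantert, P. Oswald. Survival and complete convergence for a branching annihilating random walk. arXiv:2304.09127, 2023.

[14] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *Proc. STOC*, 2000.
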